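\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dy}{\,\mathrm dy}
\newcommand{\ds}{\,\mathrm ds}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{\LARGE\bf A short proof of the graphon limit\\ for opinion dynamics on sampled signed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prisant, Garin and Frasca proved that the repelling and the opposing opinion dynamics on graphs sampled from a signed graphon converge, after rescaling, to the dynamics on the graphon. The convergence is almost sure, in $L^2$, and uniform on bounded time intervals. It holds for bounded initial opinions whenever the degree scale grows faster than $\log n$. No regularity is required for stochastic latent variables, and almost everywhere continuity suffices for deterministic ones. We give a short, self-contained proof of this theorem and of the error bound that accompanies it. The original proof shows that the sampled graphs converge in operator norm. We test them only against the limit solution, which is not random. A single scalar Chernoff bound then supplies all the concentration that is needed, and the two dynamics are treated together.
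\end{abstract}

\begin{IEEEkeywords}
Graphons; W-random graphs; signed graphs; opinion dynamics; strong operator convergence
\end{IEEEkeywords}

\section{Introduction}

Antagonism in a social network is commonly modeled by giving each edge a sign. Two linear rules for the negative edges are standard, the \emph{repelling} rule and the \emph{opposing} rule~\cite{shi,altafini}. When the network is large, one would like to replace it by a graphon~\cite{lovasz} and to study one integro-differential equation instead of many coupled differential equations.

Prisant, Garin and Frasca~\cite{pgf} justified this replacement for both rules. They first bound the distance between the solutions on a graph and on a graphon~\cite[Theorem~2]{pgf}. They then prove that this distance vanishes almost surely, on bounded time intervals, for sampled graphs whose degree scale grows faster than $\log n$~\cite[Theorem~5]{pgf}. The graphon and the initial opinions need only be bounded and measurable if the latent variables are stochastic. They must also be almost everywhere continuous if the latent variables are deterministic. The proof passes through convergence of the sampled graphs in operator norm, which rests on a spectral norm bound for sparse random matrices~\cite{lei}.

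In this paper we prove both results, as Theorems~\ref{thm:bound} and~\ref{thm:main}, by a shorter route. By variation of constants, the error is driven by the difference of the two generators applied to the \emph{limit} solution. That solution is deterministic. At each node, the driving term is therefore a weighted sum of independent edges, and a scalar Chernoff bound controls it. The same bound controls the degrees and the latent variables. We use no random matrix theory and no result on graph limits; beyond the proofs below, only textbook analysis and probability are needed.

\paragraph*{Related work}
The principle that stability and consistency imply convergence goes back to Lax and Richtmyer~\cite{lax} and Trotter~\cite{trotter}, and our proof is an instance of it. Graphon limits of network dynamics were developed by Medvedev~\cite{med-dense,med-random,med-sparse}. The argument closest to ours is his averaging principle~\cite[Section~4]{med-sparse}, which also tests the edge noise against a deterministic solution and controls growth through the maximum degree. Row-by-row concentration at the logarithmic scale appears in~\cite{lucon,nagpal}. Section~\ref{sect:discussion} compares these approaches with ours.

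\paragraph*{Outline}
Section~\ref{sect:models} writes the two dynamics in a common form. Section~\ref{sect:bounds} proves the error bound, and Section~\ref{sect:sampled} proves convergence on sampled graphs. Sections~\ref{sect:discussion} and~\ref{sect:conclusion} contain comments that the proofs do not use.

\section{Dynamics on signed graphs and graphons}\label{sect:models}

This section fixes the setting, which is that of~\cite{pgf}.

\subsection{Dynamics on signed graphs}
A signed graph on $n$ nodes is a symmetric matrix $A=A^{(n)}$ with entries in $\{-1,0,1\}$. For a number or a function $a$, we write
\[
a^\sharp=\begin{cases} a&\text{in the repelling model,}\\ |a|&\text{in the opposing model.}\end{cases}
\]
Given a speed $\alpha_n>0$, both models read
\begin{equation}\label{eq:graph}
\dot u^{(n)}_i=\alpha_n\sum_{j=1}^n\big(A_{ij}u^{(n)}_j-A_{ij}^\sharp u^{(n)}_i\big),\quad u^{(n)}_i(0)=g^{(n)}_i .
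\end{equation}

\subsection{Kernels and operators}
Let $I=[0,1]$. A \emph{kernel} is a bounded symmetric measurable function $K:I^2\to\R$, and a \emph{signed graphon} is a kernel with values in $[-1,1]$. With $\one$ denoting the constant function, set
\begin{gather*}
T_Kf(x)=\int_IK(x,y)f(y)\dy,\qquad \Delta(K)=\|T_{|K|}\one\|_\infty,\\
L_Kf=T_Kf-f\cdot T_{K^\sharp}\one .
\end{gather*}
Thus $\Delta(K)$ is the maximum degree of $|K|$. We write $\op{\cdot}$ for the operator norm on $L^2(I)$. The next lemma is the classical Schur test; compare~\cite[Proposition~1]{pgf}.

\begin{lem}[Stability]\label{lem:schur}
For every kernel $K$, the operator $L_K$ has norm at most $2\Delta(K)$, both on $L^\infty(I)$ and on $L^2(I)$.
\end{lem}
\begin{IEEEproof}
Multiplication by $T_{K^\sharp}\one$ has norm at most $\Delta(K)$ on both spaces, and so does $T_K$ on $L^\infty(I)$. By the Cauchy--Schwarz inequality,
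\[
|T_Kf(x)|^2\le\Delta(K)\int_I|K(x,y)|f(y)^2\dy .
\]
Integrating in $x$ and using symmetry gives $\op{T_K}\le\Delta(K)$.
\end{IEEEproof}

\subsection{Sampled graphs}
\begin{defi}[Sampling]\label{def:sampling}
The \emph{latent variables} $X_1\le\dots\le X_n$ are called \emph{deterministic} if $X_i=i/n$. They are called \emph{stochastic} if they are the order statistics of independent uniform points $U_1,\dots,U_n\in I$. Let $W$ be a signed graphon and $\eps_n\in(0,1]$. The graph $A$ is \emph{sampled from $W$} if $A_{ii}=0$ and, given the latent variables, the entries $A_{ij}$ with $i<j$ are independent, equal to $\operatorname{sign}W(X_i,X_j)$ with probability $\eps_n|W(X_i,X_j)|$ and to $0$ otherwise.\hfill$\square$
\end{defi}

We assume nothing about the joint law of the samples for different $n$. In the stochastic case, changing $W$ or a function $g\in L^\infty(I)$ on a null set almost surely (a.s.) affects none of the values $g(X_i)$ and $W(X_i,X_j)$, $i\ne j$. In that case we may, and do, take both functions to be Borel and everywhere bounded.

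\subsection{Dynamics on signed graphons}
For a signed graphon $W$ and $g\in L^\infty(I)$, the graphon dynamics for $u(t)=u(\cdot,t)$ is
\begin{equation}\label{eq:graphon}
\dot u=L_Wu,\qquad u(0)=g .
\end{equation}
By Lemma~\ref{lem:schur}, this is a linear equation with a bounded generator. Its unique solution in $C^1(\R^+;L^\infty(I))$ is $u(t)=e^{tL_W}g$.

\section{Bounds on the error}\label{sect:bounds}

To compare \eqref{eq:graph} with \eqref{eq:graphon}, let $I_i=(\frac{i-1}n,\frac in]$. Let $u_n(t)$ and $g_n$ be the step functions equal to $u^{(n)}_i(t)$ and $g^{(n)}_i$ on $I_i$. Let $K_n$ be the kernel equal to $n\alpha_nA_{ij}$ on $I_i\times I_j$, and put $\Delta_n=\Delta(K_n)$. Since each $I_j$ has length $1/n$, equation \eqref{eq:graph} says exactly that
\[
\dot u_n=L_{K_n}u_n,\qquad u_n(0)=g_n .
\]
From the definition of $L_K$ we also have, for $f\in L^\infty(I)$,
\begin{equation}\label{eq:split}
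\|(L_{K_n}-L_W)f\|_2\le\|T_{K_n-W}f\|_2+\|f\|_\infty\|T_{K_n^\sharp-W^\sharp}\one\|_2 .
\end{equation}

\begin{thm}[Error estimates]\label{thm:bound}
Consider either model, with any signed graph, any $\alpha_n>0$ and any initial opinions in \eqref{eq:graph}, and with a signed graphon $W$ and $g\in L^\infty(I)$ in \eqref{eq:graphon}. Fix $T>0$ and let
\[
R_n=\max_{s\in[0,T]}\|(L_{K_n}-L_W)u(s)\|_2 .
\]
Then, for all $t\in[0,T]$,
\begin{equation}\label{eq:bound}
\|u_n(t)-u(t)\|_2\le e^{2\Delta_nT}\big(\|g_n-g\|_2+TR_n\big).
\end{equation}
If $\Delta_n>0$, then also
\begin{equation}\label{eq:bound-op}
\|u_n(t)-u(t)\|_2\le e^{2\Delta_nT}\Big(\|g_n-g\|_2+\frac{C_{u,T}}{\Delta_n}D_n\Big).
\end{equation}
Here $C_{u,T}=\max_{s\in[0,T]}\|u(s)\|_\infty$ and
\[
D_n=\begin{cases}\op{T_{K_n-W}}&\text{(repelling),}\\
\op{T_{K_n^+-W^+}}+\op{T_{K_n^--W^-}}&\text{(opposing),}\end{cases}
\]
where $K^\pm=\max(\pm K,0)$.
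\end{thm}
\begin{IEEEproof}
The error $\xi=u_n-u$ satisfies $\dot\xi=L_{K_n}\xi+(L_{K_n}-L_W)u$ in $L^2(I)$. Hence
\begin{equation}\label{eq:duhamel}
\xi(t)=e^{tL_{K_n}}\xi(0)+\int_0^te^{(t-s)L_{K_n}}(L_{K_n}-L_W)u(s)\ds ,
\end{equation}
and Lemma~\ref{lem:schur} gives
\[
\|\xi(t)\|_2\le e^{2\Delta_nT}\Big(\|g_n-g\|_2+R_n\int_0^Te^{-2\Delta_ns}\ds\Big).
\]
The integral is at most $T$, which proves \eqref{eq:bound}. It is also at most $1/(2\Delta_n)$. Since $K=K^+-K^-$ and $|K|=K^++K^-$, both operators on the right of \eqref{eq:split} have norm at most $D_n$. Thus $R_n\le2C_{u,T}D_n$, which proves \eqref{eq:bound-op}.
\end{IEEEproof}

\begin{rem}
Estimate \eqref{eq:bound-op} is~\cite[Theorem~2]{pgf}, with the exponent $4\Delta_nT$ of the opposing case reduced to $2\Delta_nT$. The left-hand side is printed there with a square. This is a misprint: the two sides would scale differently with the initial data, and the proof given there bounds the norm itself. In what follows we need only \eqref{eq:bound}.\hfill$\square$
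\end{rem}

\section{Convergence on sampled graphs}\label{sect:sampled}

In view of \eqref{eq:bound}, we must show that $g_n\to g$, that $\Delta_n$ stays bounded, and that $R_n\to0$. Subsection~\ref{sub:rows} proves the concentration bound behind all three facts. Subsections~\ref{sub:functions} and~\ref{sub:graphs} apply it to the latent variables and to the edges, and Subsection~\ref{sub:solutions} concludes.

\subsection{Concentration of row sums}\label{sub:rows}
The following is the usual Chernoff argument. It requires no independence between different rows or different values of $n$.

\begin{lem}[Row sums]\label{lem:rows}
Suppose that $n\eps_n/\log n\to\infty$. For each $n$ and each $i\le n$, let $Z_{i1},\dots,Z_{in}$ be random variables in $[-1,1]$ that are independent given a $\sigma$-field $\mathcal F_i$, all depending on $n$. Write $\E_i=\E[\,\cdot\mid\mathcal F_i]$ and assume that $\E_iZ_{ij}^2\le\eps_n$. Then
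\[
\max_{i\le n}\frac1{n\eps_n}\Big|\sum_{j=1}^n(Z_{ij}-\E_iZ_{ij})\Big|\to0\quad\text{a.s.}
\]
\end{lem}
\begin{IEEEproof}
Call the sum $S_i$. For $|z|\le1$ we have $e^z\le1+z+z^2$. Hence $\E_ie^{\lambda Z_{ij}}\le\exp(\lambda\E_iZ_{ij}+\lambda^2\eps_n)$ for $|\lambda|\le1$, and so $\E e^{\lambda S_i}\le e^{\lambda^2n\eps_n}$. For $\delta\in(0,1]$, Markov's inequality with $\lambda=\pm\delta/2$ and a union bound give
\[
\Pr\big(\max_i|S_i|\ge\delta n\eps_n\big)\le2n\,e^{-\delta^2n\eps_n/4}.
\]
This is summable in $n$, and the Borel--Cantelli lemma applies.
\end{IEEEproof}

\subsection{Convergence of sampled functions}\label{sub:functions}
For $F:I^2\to\R$, not necessarily symmetric, let $F^{[n]}$ be the step function equal to $F(X_i,X_j)$ on $I_i\times I_j$. The next lemma serves for both the graphon and the initial condition. Its stochastic part is essentially the bounded case of~\cite[Theorem~2.14(a)]{bccz}, and the idea of combining approximation with a law of large numbers comes from there. Its deterministic part is the dominated convergence argument also used in~\cite{med-dense,pgf}.

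\begin{lem}[Sampled functions]\label{lem:sampling}
Let $F:I^2\to\R$ be bounded. Assume that $F$ is almost everywhere (a.e.) continuous if the latent variables are deterministic, and Borel if they are stochastic. Then $\|F^{[n]}-F\|_2\to0$ a.s.
\end{lem}
\begin{IEEEproof}
We have $F^{[n]}(x,y)=F(X_{\lceil nx\rceil},X_{\lceil ny\rceil})$. By dominated convergence, the claim holds for a.e.\ continuous $F$ as soon as
\begin{equation}\label{eq:quantile}
X_{\lceil nx\rceil}\to x\quad\text{for all }x\in(0,1).
\end{equation}
This settles the deterministic case.

In the stochastic case, we first check that every bounded Borel function $H$ satisfies
\begin{equation}\label{eq:lln}
\int_{I^2}H^{[n]}=\frac1{n^2}\sum_{i,j}H(U_i,U_j)\to\int_{I^2}H\quad\text{a.s.}
\end{equation}
Assume $|H|\le1$, let $h(x)=\int_IH(x,y)\dy$, and apply Lemma~\ref{lem:rows} twice with $\eps_n=1$. The choice $Z_{ij}=H(U_i,U_j)$, $\mathcal F_i=\sigma(U_i)$ gives $\frac1n\sum_jH(U_i,U_j)-h(U_i)\to0$ uniformly in $i$, the term $j=i$ causing an error of at most $2/n$. The choice $Z_{ij}=h(U_j)$, with $\mathcal F_i$ trivial, gives $\frac1n\sum_jh(U_j)\to\int_Ih$. Together they prove \eqref{eq:lln}.

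Taking for $H$ the indicator of $[0,q]\times I$, we see that a.s., for every rational $q\in I$, the proportion of latent variables in $[0,q]$ tends to $q$. If $q<x<q'$ with $q,q'\in I$ rational, it follows that $q<X_{\lceil nx\rceil}\le q'$ for large $n$. So \eqref{eq:quantile} holds a.s.

Now let $\delta>0$ and choose a continuous $G$ on $I^2$ with $\|F-G\|_2<\delta$. Almost surely, $\|G^{[n]}-G\|_2\to0$ by \eqref{eq:quantile}, and $\|F^{[n]}-G^{[n]}\|_2\to\|F-G\|_2$ by \eqref{eq:lln} with $H=(F-G)^2$. Hence $\limsup_n\|F^{[n]}-F\|_2\le2\delta$ a.s. Let $\delta\to0$ along a sequence.
\end{IEEEproof}

\subsection{Convergence of sampled graphs on a fixed function}\label{sub:graphs}
The following statement takes the place of convergence in operator norm.

\begin{prop}\label{prop:strong}
Let $A$ be sampled from a signed graphon $W$, which is a.e.\ continuous if the latent variables are deterministic. Let $n\eps_n/\log n\to\infty$ and $\alpha_n=1/(n\eps_n)$. Then, for each fixed $f\in L^\infty(I)$, almost surely
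\[
\|T_{K_n-W}f\|_2\to0,\qquad\|T_{|K_n|-|W|}f\|_2\to0,
\]
and $\limsup_n\Delta_n\le1$.
\end{prop}
\begin{IEEEproof}
Assume $\|f\|_\infty\le1$ and let $c_j=n\int_{I_j}f\in[-1,1]$. For $x\in I_i$,
\begin{equation}\label{eq:row}
T_{K_n-W^{[n]}}f(x)=\frac1{n\eps_n}\sum_{j=1}^n\big(A_{ij}-\eps_nW(X_i,X_j)\big)c_j .
\end{equation}
Given the latent variables, the variables $Z_{ij}=A_{ij}c_j$ in row $i$ are independent and have second moments at most $\eps_n$. For $j\ne i$ their means are $\eps_nW(X_i,X_j)c_j$, and the term $j=i$ contributes at most $1/n$ to \eqref{eq:row}. Lemma~\ref{lem:rows} therefore gives
\begin{equation}\label{eq:uniform}
\|T_{K_n-W^{[n]}}f\|_\infty\to0\quad\text{a.s.}
\end{equation}
Moreover, $\|T_{W^{[n]}-W}f\|_2\le\|W^{[n]}-W\|_2\to0$ a.s., by the Cauchy--Schwarz inequality and Lemma~\ref{lem:sampling}. This proves the first limit.

The matrix $(|A_{ij}|)$ is sampled from $|W|$, so the same argument proves the second limit. For this matrix and $f=\one$, \eqref{eq:uniform} gives $\Delta_n\le\Delta(W^{[n]})+o(1)\le1+o(1)$.
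\end{IEEEproof}

\subsection{Convergence of solutions}\label{sub:solutions}
We can now prove~\cite[Theorem~5]{pgf}. The hypothesis $\|W\|_1>0$ made there is not needed.

\begin{thm}[Convergence of solutions]\label{thm:main}
Let $W$ be a signed graphon and $g\in L^\infty(I)$. For each $n$, let $A^{(n)}$ be sampled from $W$ with stochastic latent variables, where $n\eps_n/\log n\to\infty$. Set $\alpha_n=1/(n\eps_n)$ and $g^{(n)}_i=g(X_i)$. Then, in both the repelling and the opposing model, for every $T>0$,
\[
\max_{t\in[0,T]}\|u_n(t)-u(t)\|_2\to0\quad\text{a.s.}
\]
The same holds with deterministic latent variables if $W$ is a.e.\ continuous and $g$ is bounded and a.e.\ continuous.
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:sampling} with $F(x,y)=g(x)$ gives $\|g_n-g\|_2\to0$ a.s. Apply Proposition~\ref{prop:strong} to $\one$ and to the countably many deterministic functions $u(q)$, with $q\in[0,T]$ rational. Together with \eqref{eq:split}, it shows that a.s.\ $\Delta_n\le2$ for large $n$ and
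\[
\|(L_{K_n}-L_W)u(q)\|_2\to0\quad\text{for all such }q .
\]
Fix an outcome with all these properties. By \eqref{eq:bound}, it remains to show that $R_n\to0$.

Let $\delta>0$. As $u$ is uniformly continuous on $[0,T]$, there is a finite set $Q\subset[0,T]$ of rationals such that each $u(s)$, $s\in[0,T]$, is within $L^2$ distance $\delta$ of some $u(q)$, $q\in Q$. For large $n$, Lemma~\ref{lem:schur} gives $\op{L_{K_n}-L_W}\le6$, and so
\[
R_n\le\max_{q\in Q}\|(L_{K_n}-L_W)u(q)\|_2+6\delta .
\]
Thus $\limsup_nR_n\le6\delta$, and $\delta$ was arbitrary.
\end{IEEEproof}

\section{Discussion}\label{sect:discussion}

We first compare our proof with that of~\cite{pgf}, which starts from \eqref{eq:bound-op} where we start from \eqref{eq:bound}.

The main saving is that $D_n$ is a supremum over all test functions, whereas $R_n$ involves one deterministic trajectory. To show that $D_n\to0$, the authors of~\cite{pgf} invoke the spectral norm bound of Lei and Rinaldo~\cite[Theorem~5.2]{lei}, and they treat separately the case in which its hypothesis fails. Here that step becomes the row sum \eqref{eq:row}, which also yields the upper bound on the degrees. Convergence in operator norm~\cite[Theorem~3]{pgf} has other uses, and we do not reprove it.

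Three further steps disappear. First, $\Delta_n$ does not appear in a denominator in \eqref{eq:bound}, so no lower bound on the degrees is needed. Second, the initial conditions require no argument of their own, being a special case of Lemma~\ref{lem:sampling}. Third, the exponential of $L_K$ replaces both the fixed point proof of existence and the two energy estimates, one for each model.

Among other works, Medvedev~\cite{med-sparse} allows nonlinear periodic couplings and proves almost sure convergence for $\eps_n=n^{-\gamma}$ with $\gamma<1/2$, the edge probabilities being cell averages of $W$. He passes through an averaged system and a Galerkin scheme. Nagpal, Nair, Strogatz and Parise~\cite{nagpal} also use an averaged system. They reach $n\eps_n/\log n\to\infty$, with convergence in probability in the uniform norm, for $C^1$ data. For graph neural networks and neural differential equations on sparse sampled graphs, convergence rates are obtained in~\cite{keriven,yan} under Lipschitz-type assumptions. These results do not contain Theorem~\ref{thm:main}. Our proof needs no intermediate dynamics, but it is written for linear equations and gives no rate for general $W$ and $g$.

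The logarithm enters our proof only through the union bound over the rows. For the opposing model it can be dropped, at the price of a weaker mode of convergence. (For interacting diffusions, limits that require only diverging degrees are known~\cite{oliveira}.)

\begin{rem}[Opposing model with diverging degrees]
Consider the opposing model in Theorem~\ref{thm:main}, with the condition on $\eps_n$ weakened to $n\eps_n\to\infty$. The operator $L_K$ is self-adjoint, and $\langle f,L_Kf\rangle\le0$ because $2|f(x)f(y)|\le f(x)^2+f(y)^2$. Hence the exponentials in \eqref{eq:duhamel} are contractions. Given the latent variables, \eqref{eq:row} has variance at most $1/(n\eps_n)$ and mean at most $1/n$ in absolute value, and the same is true for $(|A_{ij}|)$ and $|W|$. Taking expectations in \eqref{eq:duhamel} and using \eqref{eq:split}, we obtain
\begin{multline*}
\E\max_{t\in[0,T]}\|u_n(t)-u(t)\|_2\le\E\|g_n-g\|_2\\
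+2TC_{u,T}\Big(\frac2{\sqrt{n\eps_n}}+\E\|W^{[n]}-W\|_2\Big).
\end{multline*}
By Lemma~\ref{lem:sampling} and bounded convergence, the error tends to zero in mean.\hfill$\square$
\end{rem}

\section{Conclusion}\label{sect:conclusion}

We have reproved the error bound and the convergence theorem of~\cite{pgf}, for both models and both kinds of latent variables, under no additional hypotheses. The proof uses two properties of the sampled graphs: their rescaled degrees stay bounded, and their operators converge on each fixed function. Both follow from concentration of one row at a time.

\end{document}
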